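\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{hypothesis}{Hypothesis}
\renewcommand{\thehypothesis}{\Alph{hypothesis}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{The Quadratic Price of Learning\\ Accurate Augmented Bayes Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Augmented Bayes Network (ABN) extends the naive Bayes classifier by a forest
of arcs among its $n$ attributes. Hamine and Helman showed that the ABN with the
best MDL score can be found greedily. Keogh and Pazzani had looked instead for
the ABN that classifies best, and had only heuristics. We study how much data
this second goal requires. Suppose that some ABN classifies without error. With
unlimited time, $\Theta(n\log n)$ examples are necessary and sufficient. Linear
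programming, which makes no use of the forest, needs $O(n^2)$. We show that
efficient learners cannot do substantially better than linear programming,
whatever kind of classifier they output. For statistical query algorithms we
prove an unconditional lower bound of $\Omega(n^2/\log^2 n)$, and we prove a
similar bound for low-degree tests. For arbitrary polynomial time algorithms we
prove a lower bound of $n^{2-\varepsilon}$, assuming that the exclusive-or of two
random table lookups is pseudorandom, and a lower bound of
$n^{3/2-\varepsilon}$ under a sparse learning with errors assumption.
\end{abstract}

\section{Introduction}
A classifier is built from labeled examples and is judged by how often it
mislabels new ones. Building it consumes both data and time. The usual way to
save data is to restrict the form of the classifier, since a smaller family
leaves less room for overfitting. The saving is of practical use only if an
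efficient algorithm can realize it.

The naive Bayes classifier is a very restricted form, in which the attributes
are independent given the class. Friedman, Geiger and Goldszmidt \cite{fgg}
relax it by joining the attributes in a tree. Keogh and Pazzani \cite{kp} allow
a forest, call the result an Augmented Bayes Network (ABN), and search
heuristically for a forest with few misclassifications. Hamine and Helman
\cite{hh} find the forest of optimal MDL score in polynomial time. That score
measures the fit to the joint distribution. Fitting the joint distribution works
well when an ABN generates the data. By results of Daskalakis and Pan \cite{dp}
and of Bhattacharyya, Gayen, Price and Vinodchandran \cite{bgpv}, the Chow--Liu
algorithm then learns each class from a nearly linear number of examples.

It is natural to ask what happens when an ABN is a good classifier of the data
without being a good model of it. For naive Bayes, or for any fixed forest, the
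answer is classical. The classifier is linear in $O(n)$ features, and if it can
be made error-free then $O(n)$ examples suffice to train it efficiently. Ng and
Jordan \cite{nj} compare such training with generative training. When the forest
is unknown, one can give a weight to every pair of attributes and pay with
$O(n^2)$ examples. One can also try every forest, and pay with exponential time
but only $O(n\log n)$ examples. A counterpart of the Hamine--Helman algorithm
for classification error would avoid both costs.

Several authors have found conflicts of this kind between time and data.
Decatur, Goldreich and Ron \cite{dgr} and Servedio \cite{servedio} construct
concept classes for the purpose. Daniely, Linial and Shalev-Shwartz \cite{dls}
treat agnostic learning of halfspaces over sparse inputs. The closest results
are those of Buhai, Ding and Tiegel \cite{bdt} and of Kelner, Koehler, Meka and
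Rohatgi \cite{kkmr}. From a conjecture on sparse principal components, they
deduce that efficient $k$-sparse linear regression needs about $k^2$ examples.
Each of their examples consists of at least about $k^2$ Gaussian features. An
example for an ABN has only $n$ bits, and all of its $n^2$ features are products
of two of those bits, so their instances do not give a quadratic bound here.

In this paper we show that the forest restriction saves an efficient learner
almost no data. We prove three lower bounds on the number of examples. All of
them hold for binary attributes, noiseless labels and arbitrary output
classifiers, and all apply to reaching an error as large as $2/5$.
\begin{itemize}
\item Statistical query algorithms with polynomially many queries need
$\Omega(n^2/\log^2n)$, and a similar bound holds for low-degree tests
(Theorem~\ref{thm:sq}). This uses no assumption.
\item Every polynomial time algorithm needs $n^{2-\varepsilon}$, if a simple
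generator over $\mathbb F_2$ is pseudorandom (Theorem~\ref{thm:table}). This
hypothesis is our own formulation. We prove it for the two restricted models,
but we do not derive it from an established assumption.
\item Every polynomial time algorithm needs $n^{3/2-\varepsilon}$, under a form
of the sparse learning with errors assumption (Theorem~\ref{thm:lwe}).
\end{itemize}
Some assumption is unavoidable in the last two statements. If
$\mathrm{P}=\mathrm{NP}$, a consistent ABN can be found in polynomial time.

Section 2 describes the classifiers that ABNs compute. Section 3 defines the
learning models and the hypotheses. Section 4 develops the ideas behind the
lower bounds. Section 5 gives the constructions and states the theorems, and
Section 6 proves them.

\section{Augmented Bayes Classifiers}
There are $n$ binary attributes and a class $C\in\{-1,1\}$. In an ABN,
\begin{itemize}
\item the class has no parent and is a parent of every attribute;
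\item the remaining arcs form a forest, directed away from its roots.
\end{itemize}
We take all conditional probabilities to be positive. The network predicts the
class of larger posterior probability, with ties going to $1$. A \emph{forest
polynomial} is a function
\[
g(x)=b+\sum_i b_ix_i+\sum_{\{i,j\}\in F}w_{ij}x_ix_j ,
\]
where $F$ is a forest on the attributes. This notion is the same whether an
attribute is coded by $0,1$ or by $\pm1$. The following correspondence is known;
see Roos et al.\ \cite{roos}.

\begin{lemma}\label{lem:poly}
The posterior log odds of ABNs are exactly the forest polynomials.
\end{lemma}
\begin{proof}
The log odds of an ABN are a constant plus a sum of terms, each depending on one
attribute and its parent in the forest. Conversely, given $g$, let
$P(x,c)\propto\exp(c\,g(x)/2)$. The log odds are $g$. For each $c$, the
distribution $P(x\mid c)$ is a product of positive factors on the vertices and
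edges of $F$. Summing out leaves one at a time factorizes it along any rooting
of $F$.
\end{proof}

We call a distribution, or a list, of labeled examples \emph{separable} if some
forest polynomial has $c\,g(x)>0$ for every $(x,c)$ that occurs in it.

\section{Background}
A \emph{learner with $m(n)$ examples} receives $m(n)$ independent examples from
an unknown separable distribution, together with the attributes of one more. It
must predict the missing class with error probability at most $2/5$. It may
compute its prediction in any way. It is \emph{efficient} if it runs in time
polynomial in $n$.

Lower bounds for this task also apply to conditional likelihood. On a separable
distribution, scaling up $g$ drives the conditional log loss of an ABN to zero.
A wrong prediction costs at least $\ln2$ nats. Hence an algorithm whose expected
loss is within $1/4$ nat of that of every ABN is a learner in our sense.

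\begin{lemma}\label{lem:vc}
With unlimited time, $\Theta(n\log n)$ examples are necessary and sufficient.
There is an efficient learner with $O(n^2)$ examples.
\end{lemma}
\begin{proof}
At constant error, a consistent hypothesis from a class of VC dimension $v$
needs only $O(v)$ examples \cite{behw}. Conversely, $v/5$ examples are necessary,
as one sees by labeling a shattered set at random.

There are at most $(n+1)^n$ forests, and each leaves at most $2n$ coefficients.
If $v$ points are shattered, Sauer's lemma gives $2^v\le(n+1)^n(v+1)^{2n}$, so
$v=O(n\log n)$. For the other direction let $r=\lfloor\log_2(n/2)\rfloor$. Take
attributes $z_1,\dots,z_{2^r}$ and $x_u$ for $u\in\{-1,1\}^r$. For $i\le2^r$ and
$l\le r$, let the point $(i,l)$ have $z_i=1$, all other $z$'s zero, and
$x_u=u_l$. The polynomials $\sum_iz_ix_{u(i)}$ shatter these $r2^r$ points.

Finally, linear programming finds a consistent quadratic polynomial, and the
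signs of quadratic polynomials have VC dimension $O(n^2)$.
\end{proof}

We use two standard restricted models. A \emph{statistical query algorithm}
\cite{kearns,fgrvx} sees the data only through averages. It submits a function
$\phi(x,c)\in[0,1]$. If $p=\E\phi$, the oracle $\mathrm{VSTAT}(m)$ may return any
number within
\[
\max\{1/m,\ \sqrt{p(1-p)/m}\}
\]
of $p$, which is the accuracy that $m$ examples provide. Scoring arcs by mutual
information, hill climbing on the error rate, and gradient methods all use the
data through such averages. A \emph{test of degree $D$} is a real function of
the sample that is a sum of terms, each depending arbitrarily on at most $D$
examples \cite{bbhls}. Polynomials of degree $D$ are a special case.

For unrestricted algorithms we use two hypotheses about random equations. In
each, a secret is drawn once, and the equations are then drawn independently.
In the \emph{null} version of a system, the right-hand sides are replaced by
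independent uniform values. A system is \emph{pseudorandom} if every family of
circuits of size polynomial in $k$ distinguishes it from its null version with
advantage $o(1)$ as $k\to\infty$. We write $[k]=\{1,\dots,k\}$.

For a \emph{two-table equation}, the secret $s$ is uniform in $[k]^k$. The
equation consists of uniform distinct indices $i,j\in[k]$, uniform tables
$f,f':[k]\to\{0,1\}$, and the right-hand side
\[
b=f(s_i)\oplus f'(s_j).
\]
\begin{hypothesis}\label{hyp:table}
For every $\varepsilon>0$, a system of $\lfloor k^{2-\varepsilon}\rfloor$
two-table equations is pseudorandom.
\end{hypothesis}
This is a generator of block locality two in the sense of Lin and Tessaro
\cite{lt}. It is linear over $\mathbb F_2$ in the $k^2$ indicators of the events
$s_i=u$, so Gaussian elimination breaks it beyond $k^2$ equations. The general
attacks on block locality two \cite{lv,bbkk} also need at least about $k^2$
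outputs. Section 6.2 proves the hypothesis in both restricted models.

For a \emph{sparse LWE equation}, the secret $s$ is uniform in $\mathbb Z_q^k$.
The equation consists of uniform distinct indices $i_1,\dots,i_4$, uniform
nonzero coefficients $a_1,\dots,a_4$, and the right-hand side
\[
z=a_1s_{i_1}+a_2s_{i_2}+a_3s_{i_3}+a_4s_{i_4}+e \pmod q,
\]
where $e$ is an independent integer noise term.
\begin{hypothesis}\label{hyp:lwe}
For every $\varepsilon\in(0,1/4)$ there are primes
$q=q(k)\in[k^{1-\varepsilon},k]$ and noise distributions with
$|e|\le k^\varepsilon$ for which a system of $\lfloor k^{2-\varepsilon}q\rfloor$
sparse LWE equations is pseudorandom.
\end{hypothesis}
Jain, Lin and Saha \cite{jls} introduced sparse LWE and studied attacks on it;
see also \cite{abk}. The refutation algorithm of Kocurek and Manohar \cite{km}
needs about $k^2q/\ell$ such equations to run in time $(kq)^{O(\ell)}$, and our
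number of equations is chosen to make this time superpolynomial. The sample
thresholds of sparse LWE are not settled \cite{bh}, and we know no reduction
from worst-case lattice problems for these parameters.

\section{Some Insights}
An arc is easy to detect when it is well correlated with the class. If the class
is a majority vote of $n$ independent arcs, each arc has correlation about
$1/\sqrt n$, and $O(n\log n)$ examples reveal them all. Suppose instead that the
vote is always almost tied. The class is still determined, but the correlation
drops to about $1/n$, which takes about $n^2$ examples to see. The same
cancellation underlies \cite{bdt,kkmr}. Our first construction produces it with
a matching on $n$ bits. The work lies in showing that no other statistic does
much better than these correlations.

To reach all efficient algorithms, we use the familiar fact that a learner can
tell structured labels from random ones \cite{dls,vadhan}.

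\begin{lemma}\label{lem:dist}
Consider two distributions on lists of $N$ labeled examples. Under the first,
the list is separable with probability at least $0.98$. Under the second, the
labels are uniform, mutually independent, and independent of all the attribute
vectors. An efficient learner with $m\le N/20$ examples yields an efficient
distinguisher with advantage at least $0.06$.
\end{lemma}
\begin{proof}
Draw $m+1$ members of the list with replacement. Train on the first $m$, and
accept if the label of the last is predicted correctly. Under the first
distribution we accept with probability at least $0.98\cdot0.6=0.588$. Under the
second, the last member is new with probability at least $1-m/N$, and its label
is then a fair coin. So we accept with probability at most
$1/2+m/(2N)\le0.525$.
\end{proof}

We must therefore turn modular equations into real inequalities. Suppose that
two table entries selected by the secret are equal modulo $q$. If we add the
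class to one table modulo $q$, the integer difference of the entries is the
class, unless the addition wraps around. This way of lifting two shares to the
integers is used in homomorphic secret sharing \cite{bks}. Modulo $2$, wrapping
occurs half of the time. Our second construction therefore takes logarithmically
many equations that involve the same $s_i$, and reads their tables as the binary
digits of one table. Wrapping then becomes very rare.

In the third construction it is not rare enough to ignore. An extra variable can
repair a violated inequality, a device from the hardness of approximation
\cite{abss}. In an ABN we can use an arc for this purpose, so that $2p$
attributes offer $p^2$ possible repairs.

\begin{lemma}\label{lem:tags}
Suppose that a forest polynomial $g$ has $c\,g(x)>0$ on all but at most $p/10$
members of a list of $N\le p^2$ examples. Give the examples distinct uniformly
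random tags $(\alpha,\beta)\in[p]^2$. Append attributes
$R_1,\dots,R_p,S_1,\dots,S_p$, of which only $R_\alpha$ and $S_\beta$ equal $1$.
The new list is separable with probability at least $0.999$.
\end{lemma}
\begin{proof}
For each exceptional example, with tag $(\alpha,\beta)$ and class $c$, add
$cWR_\alpha S_\beta$ to $g$, where $W>\max|g|$. This corrects that example and
affects no other. The new arcs are a uniformly random set of at most $p/10$
edges of $K_{p,p}$. That graph has at most $p^{2j}$ cycles of length $2j$, and
each is chosen with probability at most $(1/(10p))^{2j}$. So the new arcs
contain a cycle with probability at most $\sum_{j\ge2}10^{-2j}<0.001$. They
share no attribute with the old arcs.
\end{proof}

\section{The Constructions}
A construction that uses fewer than $n$ attributes is padded with constant ones.

\subsection{A hidden matching}
Let $k=2h$, where $h$ is the largest odd integer with $4h\le n$. For a
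permutation $\pi$ of $[k]$, define the distribution $P_\pi$ as follows.
\begin{enumerate}
\item Draw the class $c\in\{-1,1\}$ uniformly.
\item Draw the attributes $x,y\in\{-1,1\}^k$ uniformly subject to
\[
\sum_{i=1}^k x_iy_{\pi(i)}=2c .
\]
\end{enumerate}
This distribution is separable by a matching with unit weights. In fact
$P_\pi(x_i,y_{\pi(i)}\mid c)=\frac14(1+\frac{2c}{k}x_iy_{\pi(i)})$, so the ABN on
this matching is already error-free when its parameters are the true conditional
probabilities. The whole difficulty is to find the arcs.

Exactly $h-c$ of the products equal $-1$, and $h-c$ is even. Hence
$\prod_ix_i\prod_iy_i=1$. Let $Q$ be the uniform distribution on the triples
$(x,y,c)$ with this property. Under $Q$ the class is independent of the
attributes.

\begin{theorem}\label{thm:sq}
(a) If an algorithm makes at most $r\ge1$ queries to $\mathrm{VSTAT}(m)$ and has
expected error at most $2/5$ on every $P_\pi$, then
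\[
m=\Omega\!\left(\frac{n^2}{\log^2(nr)}\right).
\]
(b) Let $\pi$ be uniform and let $m=o\big(n^2/(D\log n)^2\big)$. Every test
$\Phi$ of degree $D$ satisfies
\[
\big|\E_\pi\E_{P_\pi^m}\Phi-\E_{Q^m}\Phi\big|\le o(1)\sqrt{\Var_{Q^m}\Phi}.
\]
\end{theorem}

\subsection{Examples from two-table equations}
The input is a system of $M\le k^2$ two-table equations. Let
$L=\lceil3\log_2k\rceil$ and $N=\lfloor M/L\rfloor-k$.
\begin{enumerate}
\item Looking only at the first indices, form $N$ disjoint groups of $L$
equations, so that the equations in a group have the same first index. This is
possible because each index leaves fewer than $L$ equations over. Each group
gives one example. Write a group as $(i,j_l,f_l,f'_l,b_l)$ for $0\le l<L$.
\item Draw the class $c\in\{-1,1\}$ uniformly. For $u\in[k]$ let
\[
T(u)=\Big(c+\sum_l2^lf_l(u)\Big)\bmod 2^L .
\]
\item For all $l$ and $u\in[k]$, let the attribute $T_{l,u}$ be binary digit $l$
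of $T(u)$, and let the attribute $G_{l,u}$ be $f'_l(u)\oplus b_l$.
\item For all $l$ and $v\in[k]$, let the attribute $U_{l,v}$ indicate that
$v=i$, and let the attribute $V_{l,v}$ indicate that $v=j_l$.
\end{enumerate}
There are $4kL$ attributes.

\begin{theorem}\label{thm:table}
Assume Hypothesis~\ref{hyp:table}. For every $\varepsilon>0$, every efficient
learner has $m(n)>n^{2-\varepsilon}$ for all large $n$.
\end{theorem}
By Lemma~\ref{lem:vc}, the exponent $2$ is optimal.

\subsection{Examples from sparse LWE equations}
The input is a system of sparse LWE equations with $q\le k$ and $|e|\le\sigma$,
where $\sigma$ is a positive integer. Each equation gives one example. Residues
are taken in $\{0,\dots,q-1\}$, and now $L=\lceil\log_2k\rceil$.
\begin{enumerate}
\item Draw $c\in\{-1,1\}$ and $\rho\in\mathbb Z_q$ uniformly. For
$u\in\mathbb Z_q^2$ let
\begin{align*}
T(u)&=(\rho+a_1u_1+a_2u_2)\bmod q,\\
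G(u)&=(\rho+z-c(\sigma+1)-a_3u_1-a_4u_2)\bmod q.
\end{align*}
\item For $0\le l<L$, let the attributes $T_{l,u}$ and $G_{l,u}$ be binary digit
$l$ of $T(u)$ and of $G(u)$.
\item For all $l$ and $v\in[k]^2$, let $U_{l,v}$ indicate that $v=(i_1,i_2)$, and
let $V_{l,v}$ indicate that $v=(i_3,i_4)$.
\item Append tags as in Lemma~\ref{lem:tags}, with $p=6000k^2$.
\end{enumerate}
There are at most $4k^2L+12000k^2$ attributes.

\begin{theorem}\label{thm:lwe}
Assume Hypothesis~\ref{hyp:lwe}. For every $\varepsilon>0$, every efficient
learner has $m(n)>n^{3/2-\varepsilon}$ for all large $n$.
\end{theorem}

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:sq}}
Let $\Lambda_\pi=dP_\pi/dQ$, and let
\[
\chi(\pi,\pi')=\E_Q[(\Lambda_\pi-1)(\Lambda_{\pi'}-1)].
\]
We first bound $\chi$ in terms of the cycles of $\pi^{-1}\pi'$.

\begin{lemma}\label{lem:cycles}
Always $0\le\chi(\pi,\pi')\le k$. If $\pi^{-1}\pi'$ has $\ell\le k/12$ cycles,
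counting fixed points, then $\chi(\pi,\pi')\le150\,\ell^2/k^2$.
\end{lemma}
\begin{proof}
On its support, $\Lambda_\pi=2^{k-1}/\binom{k}{h-1}\le k+1$. Hence
$\chi=\E_Q[\Lambda_\pi\Lambda_{\pi'}]-1\le k$.

Let $z\in\{-1,1\}^k$ be uniform subject to $\sum_iz_i=2$, and let
$\mu_j=\E[z_1\cdots z_j]$. Write $x_S=\prod_{i\in S}x_i$. With respect to the
uniform distribution on all triples $(x,y,c)$, the density of $P_\pi$ has the
Fourier expansion
\[
\sum_{S\subseteq[k]}\mu_{|S|}\,c^{|S|}\,x_S\,y_{\pi(S)},
\]
and the density of $Q$ is $2$ on its support. Parseval's identity gives
\[
1+\chi(\pi,\pi')=\frac12\sum_{S:\ \pi(S)=\pi'(S)}\mu_{|S|}^2 .
\]
The sets in this sum are the unions of cycles of $\pi^{-1}\pi'$, so they are
closed under complement. Since $\prod_iz_i=1$, we have $\mu_{k-j}=\mu_j$. The
sets $\emptyset$ and $[k]$ together contribute $1$. Therefore
\begin{equation}\label{eq:inv}
0\le\chi(\pi,\pi')\le\sum_{\substack{S\text{ a union of cycles}\\1\le|S|\le h}}
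\mu_{|S|}^2 .
\end{equation}

Expanding $\prod_i(1+tz_i)$ and using symmetry, we get
\[
\sum_j\binom kj\mu_jt^j=(1+t)^2(1-t^2)^{h-1}.
\]
For $1\le i\le h$, comparing coefficients gives
\[
\binom k{2i}|\mu_{2i}|\le\binom hi,\qquad
\binom k{2i-1}|\mu_{2i-1}|=\frac{2i}h\binom hi .
\]
Also $\binom k{2i-1}\ge\frac ih\binom k{2i}$ and $\binom k{2i}\ge\binom hi^2$.
Thus $|\mu_j|\le2/\binom h{\lceil j/2\rceil}$ for all $j\ge1$.

A union of $d$ cycles has size at least $d$. As $h$ is odd, $\binom hi$ is
nondecreasing for $i\le(h+1)/2$. Grouping the terms $d=2i-1$ and $d=2i$ in
\eqref{eq:inv}, we obtain
\[
\chi(\pi,\pi')\le\sum_{d=1}^{\ell}\frac{4\binom\ell d}{\binom h{\lceil d/2\rceil}^2}
=4\sum_{i=1}^{\lceil\ell/2\rceil}\frac{\binom{\ell+1}{2i}}{\binom hi^2}
\le4\sum_{i\ge1}\Big(\frac{2\mathrm e\ell}{k}\Big)^{2i}.
\]
The last step uses $\binom{\ell+1}{2i}\le(\mathrm e\ell/i)^{2i}$ and
$\binom hi\ge(h/i)^i$. For $\ell\le k/12$, the right side is at most
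$150\,\ell^2/k^2$.
\end{proof}

The number $\ell$ of cycles of a uniform permutation has generating function
$t(t+1)\cdots(t+k-1)/k!$, so $\E\,2^\ell=k+1$. By Markov's inequality, for every
$\pi$ and every $1\le\lambda\le k/12$,
\begin{equation}\label{eq:tail}
\Pr_{\pi'}\big[\chi(\pi,\pi')>150\lambda^2/k^2\big]\le(k+1)2^{-\lambda}.
\end{equation}

\emph{Part (a).} We follow the average correlation method of \cite{fgrvx}. Add a
last query that measures the error of the output, and let $r$ include it. Put
$\lambda=\log_2(40rk^3(k+1))$, and suppose that
\begin{equation}\label{eq:m}
100\le m<\frac{k^2}{302\lambda^2}.
\end{equation}
In particular $\lambda\le k/12$.

Fix a query $\phi$ and let $p_0=\E_Q\phi$. Say that $\phi$ \emph{exposes} $\pi$
if $p_0$ is not a legal answer under $P_\pi$. In that case let
$p=\E_{P_\pi}\phi$ and $\Delta=|p-p_0|$. We have $\Delta>1/m$ and
$m\Delta^2>p(1-p)$, so
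\[
\Var_Q\phi\le p_0(1-p_0)\le p(1-p)+\Delta\le2m\Delta^2 .
\]
Also $\Var_Q\phi>0$, since $p\ne p_0$.

Let $A$ be the set of exposed $\pi$ with $p>p_0$. Suppose that $A$ contains at
least a $1/(40r)$ fraction of all permutations. By the Cauchy--Schwarz
inequality,
\[
\sqrt{\frac{\Var_Q\phi}{2m}}
\le\E_Q\big[(\phi-p_0)\,\E_{\pi\in A}(\Lambda_\pi-1)\big]
\le\sqrt{\Var_Q\phi\cdot\E_{\pi,\pi'\in A}\,\chi(\pi,\pi')}.
\]
So the average of $\chi$ over $A\times A$ is at least $1/(2m)$. But by
\eqref{eq:tail} and $\chi\le k$, this average is at most
\[
\frac{150\lambda^2}{k^2}+k\cdot40r(k+1)2^{-\lambda}
\le\frac{151\lambda^2}{k^2}<\frac1{2m},
\]
a contradiction. The same argument applies to $p<p_0$. Each query therefore
exposes less than a $1/(20r)$ fraction of the permutations.

Let the oracle answer $\E_Q\phi$ whenever that is legal. Fix the coins of the
algorithm, and consider the $r$ queries that it makes when every answer is
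$\E_Q\phi$. At least $95\%$ of the permutations are exposed by none of them. For
these permutations the algorithm makes exactly these queries, and $1/2$ is a
legal answer to the last one. Since $m\ge100$, its error is then at least
$0.45$. The error averaged over $\pi$ and the coins is at least
$0.95\cdot0.45>2/5$.

So no successful algorithm satisfies \eqref{eq:m}. A successful algorithm
remains successful when $m$ is increased. Hence
$\max\{m,100\}\ge k^2/(302\lambda^2)$, which gives (a) because $m\ge1$.

\emph{Part (b).} For a sample $\omega_1,\dots,\omega_m$, the likelihood ratio is
\[
\E_\pi\prod_{t=1}^m\Lambda_\pi(\omega_t)=\sum_{I\subseteq[m]}H_I,
\qquad H_I=\E_\pi\prod_{t\in I}(\Lambda_\pi(\omega_t)-1).
\]
Under $Q^m$ the functions $H_I$ are orthogonal, and
$\|H_I\|^2=\E_{\pi,\pi'}\chi^{|I|}$. Those with $|I|>D$ are orthogonal to
$\Phi$. By the Cauchy--Schwarz inequality, it suffices to show that
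$\sum_{t=1}^D\binom mt\E\chi^t=o(1)$.

Take $\lambda=5D\log_2k$. By assumption $m\lambda^2=o(k^2)$, so $\lambda\le k/12$
and $m\le k^2$ for large $k$. By \eqref{eq:tail}, the sum is at most
\[
\sum_{t\ge1}\Big(\frac{150m\lambda^2}{k^2}\Big)^t+Dk^{3D}(k+1)k^{-5D}=o(1).
\]
This completes the proof. \qed

\subsection{Hypothesis~\ref{hyp:table} in the restricted models}
With respect to a null equation, a two-table equation with secret $s$ has
density
\[
1+(-1)^{f(s_i)+f'(s_j)+b}.
\]
Suppose that $s$ and $s'$ agree in $\ell$ positions. Averaging over the tables
shows that $\chi(s,s')$ is the probability that they agree at both $i$ and $j$.
So
\[
\chi(s,s')=\frac{\ell(\ell-1)}{k(k-1)}\le\frac{\ell^2}{k^2}.
\]
For uniform $s'$ we have $\E\,2^\ell=(1+1/k)^k\le k+1$. Thus $0\le\chi\le1$ and
\eqref{eq:tail} holds. The bound on exposure and the proof of part (b) used
nothing else. It follows that polynomially many statistical queries distinguish
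the system from its null version with constant advantage only if
$m=\Omega(k^2/\log^2k)$. Likewise, tests of degree $D$ fail in the sense of part
(b) on $o(k^2/(D\log k)^2)$ equations.

\subsection{Proof of Theorem~\ref{thm:table}}
We check the two conditions of Lemma~\ref{lem:dist}. Suppose first that the
system is null. Condition on all indices, all classes, and all $f'_l$ and $b_l$.
The integers $\sum_l2^lf_l(u)$, over all groups and all $u$, are independent and
uniform modulo $2^L$. So are the $T(u)$, whatever the classes may be. The other
attributes do not involve the classes. Hence the labels are independent of the
attribute vectors.

Now suppose that the system has secret $s$, and let
\begin{equation}\label{eq:g}
g_s=\sum_l2^l\sum_v\big(U_{l,v}\,T_{l,s_v}-V_{l,v}\,G_{l,s_v}\big).
\end{equation}
Each product joins a $U$ or $V$ attribute to a $T$ or $G$ attribute, and each
$U$ or $V$ attribute occurs in only one product. The arcs thus form a forest of
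stars.

Consider the example made from a group, and let $Z=\sum_l2^lf_l(s_i)$. The
equations of the group say that $G_{l,s_{j_l}}=f_l(s_i)$ for each $l$. So on
this example
\[
g_s=T(s_i)-Z=\big((Z+c)\bmod2^L\big)-Z .
\]
This equals $c$ unless $Z+c$ lies outside $\{0,\dots,2^L-1\}$. Since $Z$ is
uniform and independent of $c$, that event has probability $2^{-L}\le k^{-3}$.
There are at most $k^2$ examples, so the list is separable with probability at
least $1-1/k$.

We may assume $\varepsilon<1$. Given $n$, take the largest $k$ with
$4k\lceil3\log_2k\rceil\le n$, and let $M=\lfloor k^{2-\varepsilon/2}\rfloor$.
Then $k=\Theta(n/\log n)$, so $N/20\ge n^{2-\varepsilon}$ for large $n$. Suppose
that $m(n)\le n^{2-\varepsilon}$ for infinitely many $n$. Lemma~\ref{lem:dist}
gives distinguishers of advantage $0.06$ for infinitely many $k$. Fixing $n$ and
the best random choices turns them into circuits of polynomial size. This
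contradicts Hypothesis~\ref{hyp:table}. \qed

\subsection{Proof of Theorem~\ref{thm:lwe}}
We may assume $\varepsilon<1/2$. Apply Hypothesis~\ref{hyp:lwe} with
$\delta=\varepsilon/2$ in place of $\varepsilon$. Let
$\sigma=\lfloor k^\delta\rfloor$ and $N=\lfloor k^{2-\delta}q\rfloor$, and note
that $N\le p^2$.

An example depends on $z$ and $c$ only through $z-c(\sigma+1)\bmod q$. In the
null system this residue is uniform and independent of $c$. So the labels are
independent of the attribute vectors.

Suppose that the system has secret $s$. For $v\in[k]^2$ write
$s_v=(s_{v_1},s_{v_2})$, and define $g_s$ by \eqref{eq:g}. It is again a forest
polynomial. On an example its value is $T^*-G^*$, where
$T^*=T(s_{i_1},s_{i_2})$ and $G^*=G(s_{i_3},s_{i_4})$. The equation gives
\[
G^*\equiv T^*+e-c(\sigma+1)\pmod q .
\]
If $2\sigma+1\le T^*\le q-2\sigma-2$, this congruence is an equality of
integers. Then $g_s=c(\sigma+1)-e$, which has the sign of $c$. The shift $\rho$
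makes $T^*$ uniform, so the example is exceptional with probability at most
$(4\sigma+2)/q\le6\sigma/q$.

The expected number of exceptional examples is thus at most
$6\sigma N/q\le6k^2$. By Markov's inequality, there are at most $600k^2=p/10$ of
them with probability at least $0.99$. By Lemma~\ref{lem:tags}, the tagged list
is separable with probability at least $0.98$.

Given $n$, take the largest $k$ with $4k^2\lceil\log_2k\rceil+12000k^2\le n$.
Then $n=\Theta(k^2\log k)$ and $N\ge k^{3-2\delta}-1$, so
$N/20\ge n^{3/2-\varepsilon}$ for large $n$. If $m(n)\le n^{3/2-\varepsilon}$
for infinitely many $n$, Lemma~\ref{lem:dist} contradicts
Hypothesis~\ref{hyp:lwe}, as in the previous proof. \qed

\end{document}
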